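# Rigidity of Transversal Hypersurfaces in Complementary Dimension and Strong Tangential Transversality of Their Sides

Claude

*Autonomous unpublished manuscript*

Let $V$ be an $n$-dimensional subspace of a Banach space, and let $\Omega_1,\dots,\Omega_n$ be closed sets having the origin as a boundary point. Three local properties are proved to be equivalent:

- $V,\Omega_1,\dots,\Omega_n$ are transversal and the sets $\Omega_i$ are unbranched, a condition satisfied by every topological hypersurface of $\mathbb R^d$;
- small translates of these sets meet in exactly one nearby point, which is a Lipschitz function of the translations;
- the sets $\Omega_i$ are Lipschitz hypersurfaces, and every choice of their sides is strongly tangentially transversal together with $V$.

In particular, $d$ transversal topological hypersurfaces of $\mathbb R^d$ become the coordinate hyperplanes in a bi-Lipschitz chart. We determine all complementary codimensions for which transversality of topological manifolds forces local uniqueness of the intersection. As applications, the Aubin property is shown to imply strong regularity for generalized equations with a smooth single-valued part and a separable set-valued part whose graphs are curves. The same is shown for continuous equations and for polyhedral variational inequalities with Lipschitz data, provided that the argument of each component may be shifted independently.

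*Keywords:* Transversality, strong tangential transversality, Aubin property, strong regularity, Lipschitz hypersurface, Clarke subdifferential.

*2020 Mathematics Subject Classification:* 49J53, 49J52, 90C31, 26B10.

## 1. Introduction

In differential topology, transversality is a condition on tangent spaces, and it determines the local picture completely. For example, $d$ transversal smooth hypersurfaces of $\mathbb R^d$ are the coordinate hyperplanes of some chart. Variational analysis has two substitutes for this condition. The metric one, called simply transversality, asks that the intersection of small translates of the sets have the Aubin property. The tangential one, strong tangential transversality, asks for transversality of convex first order approximations. It was introduced for two sets by Bivas, Krastanov and Ribarska [4], using the uniform tangent sets of [14], and it yields an exact calculus for Clarke normal cones.

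Ribarska and Tasheva [17] extended the tangential notion to finitely many sets and proved that it implies the metric one. They obtained the reverse implication for convex sets, having shown in [16] that it is false in general. The difficulty is that the metric notion is insensitive to the shape of an individual set. It applies equally to fractals, and in finite dimensions it controls only the nonconvex cones of limiting normals. One would not expect it to supply any convex tangent approximation.

A related gap separates the Aubin property from strong regularity, that is, from local uniqueness and Lipschitz dependence of solutions. Dontchev and Rockafellar [9] proved that the two coincide for variational inequalities with smooth data over polyhedra. Such an equivalence has since been obtained for other structured problems, for instance at local solutions of smooth semidefinite programs [6]. It fails for Lipschitz equations (cf. [13]). For Lipschitz data, Clarke's inverse function theorem [7] and its extension by Izmailov [12] give sufficient conditions for strong regularity.

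We show that both gaps close when $n$ hypersurfaces are transversal together with an $n$-dimensional subspace. No convexity, differentiability or Lipschitz assumption is made on the hypersurfaces. Our main result, Theorem 4.1, states that they are automatically Lipschitz graphs, that all choices of their sides are strongly tangentially transversal, and that the intersection is strongly regular. Conversely, strong regularity forces this structure on $n$ arbitrary closed sets with a common boundary point. The theorem holds in every Banach space.

It gives a converse to the theorem of [17] for nonconvex sets (Theorem 4.2). If $n$ unbranched interfaces each divide a neighbourhood of the reference point into two closed parts, and all $2^n$ choices of parts are transversal together with an $n$-dimensional subspace, then all these choices are strongly tangentially transversal.

The passage from two sets to finitely many is essential here. A system of $n$ equations can always be encoded by two sets, and then the Aubin property does not imply uniqueness. The rigidity appears when every scalar condition is a separate set with its own translation. Theorem 4.4 makes this exact. For topological manifolds whose positive codimensions add up to the dimension of the space, transversality always implies strong regularity if and only if each manifold is a hypersurface or a curve.

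The proof has three steps. A colourful Carathéodory argument finds one set that is transversal to a line. A selection argument shows that this set is a Lipschitz graph, which allows an induction over the sets. Finally, a determinant of limiting gradients is shown to have constant sign.

Several ingredients are borrowed. Lemma 3.4 is essentially the colourful Fenchel theorem of Bárány and Karasev [3], and we prove it by the nearest point method of [2] and the octahedron argument of [1]. Passing from determinants of constant sign to convex hulls of rows is a classical device for interval matrices (cf. [19]). The deduction of strong regularity from independence of generalized gradients follows [7]. Automatic regularity of topological hypersurfaces was studied by Ghomi and Howard [11], under assumptions on their tangent cones.

Section 2 fixes the terminology and records the known results that we use. Section 3 derives Lipschitz structure from transversality. Section 4 contains the main theorems and examples showing that their hypotheses are needed. Section 5 treats equations and variational inequalities.

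## 2. Preliminaries

Let $X$ be a real Banach space with closed unit ball $\bar{\mathbf B}$. The reference point is always the origin. We write $\hat T_\Omega(0)$ for the Clarke tangent cone and $\partial_C h(0)$ for the Clarke subdifferential (see [8]). In finite dimensions, $N^L_\Omega(0)$ is the limiting normal cone. All the notions below are local and are unaffected by an equivalent renorming.

A set-valued map $S$ with $0\in S(0)$ has the *Aubin property* if there are $K,\delta>0$ such that
$$S(a')\cap\delta\bar{\mathbf B}\subset S(a)+K\|a-a'\|\bar{\mathbf B}\qquad\text{whenever }\|a\|,\|a'\|\le\delta .$$
It has a *Lipschitz single-valued localization* if and only if, in addition, $S(a)\cap\delta\bar{\mathbf B}$ has at most one point for $\|a\|\le\delta$, after decreasing $\delta$ (see [10]).

**Definition 2.1.** Let $\Omega_0,\dots,\Omega_n\subset X$ contain the origin, and put
$$S(a):=\Omega_0\cap\bigcap_{i=1}^n(\Omega_i-a_i),\qquad a=(a_1,\dots,a_n)\in X^n .$$
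The family is *transversal* at $0$ if $S$ has the Aubin property. It is *strongly regular* at $0$ if $S$ has a Lipschitz single-valued localization. □

A common translation only shifts the intersection. Hence it does not matter which set is kept fixed, or whether all of them are translated. This form of transversality is equivalent to the one used in [17] (cf. [5], [15]).

**Remark 2.2.** Let $V$ be a subspace and let the sets $\Omega_i$ be closed. Then $V,\Omega_1,\dots,\Omega_n$ are transversal at $0$ if and only if there are $K,\delta>0$ with the following property: for all $a_1,\dots,a_n\in\delta\bar{\mathbf B}$ there is $w\in V$ such that
$$a_i+w\in\Omega_i\quad(i=1,\dots,n),\qquad \|w\|\le K\max_i d(a_i,\Omega_i).\tag{1}$$
To obtain (1), apply the Aubin property to $0\in S(\omega)$, where $\omega_i\in\Omega_i$ and $\|\omega_i-a_i\|\le2d(a_i,\Omega_i)$. For the converse, given $x\in S(a')$, apply (1) to the points $a_i+x$. □

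**Definition 2.3.** ([14], [17]) A bounded set $D$ is a *uniform tangent set* to a closed set $\Omega$ at $0\in\Omega$ if
$$\sup_{z\in D}\ t^{-1}d(\omega+tz,\Omega)\to0\qquad\text{as }\Omega\ni\omega\to0,\ t\downarrow0 .$$
Finitely many closed sets are *strongly tangentially transversal* at $0$ if they have uniform tangent sets at $0$ which are transversal at the origin. □

Every uniform tangent set is contained in the Clarke tangent cone.

**Theorem 2.4.** *Let $\Omega_0,\dots,\Omega_n$ be closed sets containing $0$.*

(a) ([17], Theorem 4.6) *If they are strongly tangentially transversal at $0$, they are transversal at $0$.*

(b) ([5]) *If they are convex and bounded, they are transversal at $0$ if and only if $\bigcap_{i=0}^n(\Omega_i-a_i)\neq\emptyset$ for all sufficiently small $a_0,\dots,a_n$.*

(c) (cf. [15]) *If $\dim X<\infty$, they are transversal at $0$ if and only if the conditions $p_i\in N^L_{\Omega_i}(0)$ and $\sum_ip_i=0$ force all $p_i$ to vanish.*

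**Definition 2.5.** A *height function with direction* $v\in X$ is a Lipschitz function $h:X\to\mathbb R$ such that $h(x+tv)=h(x)+t$ for all $x$ and $t$. A set $\Omega\ni0$ is a *Lipschitz hypersurface at $0$ with direction $v$* if it coincides near $0$ with the zero set of such a function. Its *sides* are $\Omega^+:=\{h\ge0\}$ and $\Omega^-:=\{h\le0\}$. □

If $X=Y\oplus\mathbb Rv$ with $Y$ closed, the height functions are exactly the functions $h(y+tv)=t-g(y)$ with $g$ Lipschitz.

Near $0$, the unordered pair of sides does not depend on $h$ or $v$. Indeed, the hypersurface divides each small neighbourhood $\{y+tv:\|y\|<r,\ |t-g(y)|<r\}$ into two connected parts. Any other height function for $\Omega$ has constant sign on each part, and it takes both signs.

**Definition 2.6.** A *sheet* is a nonempty relatively open subset of the zero set of a height function. A closed set $\Omega\ni0$ is *unbranched* at $0$ if there is a neighbourhood $W$ of $0$ such that every sheet contained in $\Omega\cap W$ is relatively open in $\Omega$. □

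An unbranched set need not contain any sheet. It has no interior points near $0$.

**Remark 2.7.** The following closed sets are unbranched at $0$.

(a) Sets in $\mathbb R^d$ which near $0$ are contained in a topological hypersurface, that is, in a subset locally homeomorphic to $\mathbb R^{d-1}$. This follows from invariance of domain. Wild embeddings are allowed.

(b) Sets in a Banach space which near $0$ are mapped onto a piece of a closed hyperplane by a homeomorphism between open sets. Graphs of continuous real functions are examples.

To see (b), let $x$ belong to a sheet $G=\{h=0\}\cap O\subset\Omega$ close to $0$, with $O$ open. Choose an open neighbourhood $O'\subset O$ of $x$ such that $O'\setminus\Omega$ has two components, each having $\Omega\cap O'$ in its closure. The function $h$ has constant sign on each component. The signs are opposite, because the union of the components is dense in $O'$. Thus $h=0$ on $\Omega\cap O'$. □

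## 3. Transversality and Lipschitz hypersurfaces

Fix a subspace $V\subset X$ of finite dimension $n\geq1$. After renorming $X$, we may assume that the norm of $V$, written $|\cdot|$, comes from an inner product. We identify $V^*$ with $V$.

A vector $p\in V$ is a *partial normal* to a closed set $\Omega$ at $\omega\in\Omega$ if
$$\langle p,w\rangle\le o(|w|)\qquad\text{as } w\to0,\quad w\in V,\quad \omega+w\in\Omega .$$
Let $E(\Omega)$ be the set of limits of unit partial normals at points of $\Omega$ tending to $0$. It is a compact, possibly empty, subset of $V$.

**Lemma 3.1.** *Let $V$ and the closed sets $\Omega_1,\dots,\Omega_m$ be transversal at $0$. If $I\subset\{1,\dots,m\}$, $p_i\in E(\Omega_i)$ and $\lambda_i\ge0$ for $i\in I$, and $\sum_{i\in I}\lambda_ip_i=0$, then all $\lambda_i$ vanish.*

**Proof.** First let $p_i$ be unit partial normals at points $\omega_i$ close to $0$. Apply (1) with $a_i=\omega_i+tp_i$ for $i\in I$ and $a_i=0$ otherwise. We obtain $w_t\in V$ with $|w_t|\le Kt$ and
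$$t+\langle p_i,w_t\rangle=\langle p_i,tp_i+w_t\rangle\le o(t),\qquad i\in I .$$
Multiply by $\lambda_i/t$, add, and let $t\downarrow0$. This gives $K|\sum\lambda_ip_i|\ge\sum\lambda_i$. The inequality passes to limits of partial normals. □

**Lemma 3.2.** *Let $V$ and the closed set $\Omega$ be transversal at $0$. Let $v\in V$ be a unit vector such that $\langle p,v\rangle\ne0$ for all $p\in E(\Omega)$. Then $\mathbb Rv$ and $\Omega$ are transversal at $0$.*

**Proof.** By compactness there is $c\in(0,1)$ such that
$$|\langle p,v\rangle|\ge c|p|\tag{2}$$
for all partial normals $p$ at points close to $0$. Let $a\notin\Omega$ be small. By (1), the closed set $Z:=\{w\in V:a+w\in\Omega\}$ contains a point $w_0\ne0$ with $|w_0|\le Kd(a,\Omega)$.

Let $P$ be the orthogonal projection of $V$ onto $v^\perp$, and let $\bar w$ minimize on $Z$ the coercive function
$$\theta(w):=|Pw|+\frac c2\sqrt{|w-w_0|^2+|w_0|^2}.$$
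From $\theta(\bar w)\le\theta(w_0)$ we get $|\bar w|\le(2+2/c)|w_0|$.

Suppose that $P\bar w\ne0$. Then $\theta$ is differentiable at $\bar w$, and $p:=-\nabla\theta(\bar w)$ is a partial normal at $a+\bar w$. It satisfies $|\langle p,v\rangle|\le c/2$ and $|p|\ge1-c/2>1/2$, contrary to (2). Hence $\bar w\in\mathbb Rv$, and Remark 2.2 applies. □

The next lemma is where the order of the real line, and thus codimension one, is used.

**Lemma 3.3.** *Let $\Omega$ be closed and unbranched at $0$, and let $\|v\|=1$. If $\mathbb Rv$ and $\Omega$ are transversal at $0$, then $\Omega$ is a Lipschitz hypersurface at $0$ with direction $v$.*

**Proof.** There is $L\ge1$ such that for every small $a$ one can find $t$ with
$$a+tv\in\Omega,\qquad |t|\le L\,d(a,\Omega).\tag{3}$$

*Step 1: changing the direction.* Let $\|u-v\|\le1/(4L)$. If $t$ is as in (3), then $d(a+tu,\Omega)\le d(a,\Omega)/4$. Repeating this step and summing a geometric series, we find for every sufficiently small $a$ a number $t$ with
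$$a+tu\in\Omega,\qquad |t|\le 2L\,d(a,\Omega).\tag{4}$$

For $k\in\mathbb N$ and either sign, the set $\{u\in X:\pm tu\in\Omega\text{ for all }t\in[0,1/k]\}$ is closed. It is nowhere dense, since $\Omega$ has no interior points near $0$. By Baire's theorem we can fix $u$ with $\|u-v\|\le1/(4L)$ outside all these sets. Then there are arbitrarily small numbers $t_-<0<t_+$ with $t_\pm u\notin\Omega$.

Write $X=Y\oplus\mathbb Ru$ with $Y$ closed. Choose such $t_\pm$ and an open ball $U\subset Y$ about $0$ with $(U+t_\pm u)\cap\Omega=\emptyset$. Take them so small that the cylinder $U+[t_-,t_+]u$ lies in the neighbourhood of Definition 2.6 and in the region where (4) holds. Put
$$\mathcal F:=\{(y,t)\in U\times[t_-,t_+]:\ y+tu\in\Omega\}.$$

*Step 2: lifting segments.* Let $(y,t)\in\mathcal F$ and $y'\in U$. We claim that $\mathcal F$ contains the graph of a $2L$-Lipschitz function on $[y,y']$ whose value at $y$ is $t$.

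The part of $\mathcal F$ over $[y,y']$ is compact, so it stays at a positive distance from the levels $t_\pm$. Divide the segment into $N$ equal parts by points $y=y_0,\dots,y_N=y'$, and put $t_0=t$. For large $N$, successive applications of (4) to $y_{k+1}+t_ku$ give points $(y_{k+1},t_{k+1})\in\mathcal F$ with
$$|t_{k+1}-t_k|\le2L\|y_{k+1}-y_k\|.$$
By the Arzelà–Ascoli theorem, a subsequence of the piecewise affine interpolants converges uniformly. The limit has the required properties.

*Step 3: a sheet through the origin.* Let $\mathcal C$ be the connected component of $(0,0)$ in $\mathcal F$. Its fibres $\mathcal C_y\subset\mathbb R$ are compact. Lifts starting in $\mathcal C$ stay in $\mathcal C$. Hence all the fibres are nonempty, and the Hausdorff distance between $\mathcal C_y$ and $\mathcal C_{y'}$ is at most $2L\|y-y'\|$.

Therefore $g(y):=\max\mathcal C_y$ is Lipschitz on $U$. It extends to a Lipschitz function on $Y$, so $G:=\{y+g(y)u:y\in U\}$ is a sheet contained in $\Omega$. By assumption, $G$ is relatively open in $\Omega$. The graph of $g$ is thus both open and closed in $\mathcal C$, and so it equals $\mathcal C$. In particular, $0\in G$ and $\Omega=G$ near $0$.

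*Step 4: returning to $v$.* Suppose that $\omega$ and $\omega+tv$ belong to $\Omega$ and are close to $0$. Then $d(\omega+tu,\Omega)\le|t|/(4L)$. By (4), we have $\omega+(t+t')u\in\Omega$ for some $|t'|\le|t|/2$. Step 3 gives $t+t'=0$, whence $t=0$.

Thus the number $t$ in (3) is locally unique. If $t(a)$ denotes this number, then (3), applied to $a'+t(a)v$, gives $|t(a')-t(a)|\le L\|a'-a\|$. Restricting $t(\cdot)$ to a closed hyperplane complementary to $v$, we see that $\Omega$ is a Lipschitz graph in the direction $v$ near $0$. □

It remains to find a vector $v$ to which Lemma 3.2 applies.

**Lemma 3.4.** (cf. [3]) *Let $P_1,\dots,P_m$ be compact subsets of $\mathbb R^m$ such that $0\notin co\{p_1,\dots,p_m\}$ for every choice of $p_i\in P_i$. Then one of the sets $P_i$ is disjoint from some hyperplane through the origin.*

**Proof.** Assume that every $P_i$ meets every such hyperplane. Among all convex combinations $\sum\lambda_ip_i$ with $p_i\in P_i$, choose one, $z\ne0$, of least norm. Choose $q_i\in P_i\cap z^\perp$.

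If $z$ had a representation not involving some $P_j$, the segment $[z,q_j]$ would contain an admissible combination of smaller norm. Hence all $\lambda_i$ are positive, and the points $p_i$ are affinely independent. By minimality $\langle p_i,z\rangle\ge|z|^2$, and averaging shows that equality holds for all $i$. So $p_1,\dots,p_m$ are linearly independent.

Define a continuous map $\Phi:\mathbb R^m\to\mathbb R^m$ by
$$\Phi(s):=\sum_{i=1}^m(s_i^+p_i+s_i^-q_i),\qquad s_i^\pm:=\max\{\pm s_i,0\}.$$
The choice of $z$ gives $|\Phi(s)|\ge|z|\sum|s_i|$, so $\Phi$ is proper. If $\Phi(s)=z$, then $\sum|s_i|\le1$, and taking the scalar product with $z$ gives $\sum s_i^+=1$. Thus $s\ge0$, and then $s=\lambda$.

Near $\lambda$ the map $\Phi$ is a linear isomorphism. Its Brouwer degree is therefore $\pm1$, and it is surjective. This contradicts the inequality $\langle\Phi(s),z\rangle\ge0$, which holds for all $s$. □

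For a height function $h$, let $\nabla_Vh(x)$ be the gradient at $0$ of $V\ni w\mapsto h(x+w)$, when it exists. Let $B(h)$ be the set of limits of $\nabla_Vh(x)$ as $x\to0$. By Rademacher's theorem, $B(h)$ is nonempty and compact. Moreover,
$$co\,B(h)=\{x^*|_V:\ x^*\in\partial_Ch(0)\}.\tag{5}$$
Indeed, both sets have the support function $V\ni w\mapsto h^\circ(0;w)$. For the set on the left, this follows by integrating $\nabla_Vh$ along almost all segments parallel to $w$ in each slice $x+V$.

Suppose that $\Omega=\{h=0\}$ near $0$ and that the direction $v$ of $h$ belongs to $V$. Then $\langle q,v\rangle=1$ for $q\in B(h)$. Also $\nabla_Vh(x)=\nabla_Vh(\omega)$ for $\omega:=x-h(x)v\in\Omega$, and both $\nabla_Vh(\omega)$ and $-\nabla_Vh(\omega)$ are partial normals at $\omega$. Hence
$$q\neq0\quad\text{and}\quad\pm q/|q|\in E(\Omega)\qquad\text{for all }q\in B(h).\tag{6}$$

**Proposition 3.5.** *Let $\dim V=n$, and let $\Omega_1,\dots,\Omega_n$ be closed and unbranched at $0$. If $V,\Omega_1,\dots,\Omega_n$ are transversal at $0$, then each $\Omega_i$ is a Lipschitz hypersurface at $0$ with a direction in $V$.*

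**Proof.** Suppose that the conclusion is known for the indices in a proper, possibly empty, subset $J$ of $\{1,\dots,n\}$. By (6), there are vectors $q_j$ with $\pm q_j\in E(\Omega_j)$ for $j\in J$. By Lemma 3.1 they are linearly independent. Their orthogonal complement $V'$ in $V$ thus has dimension $n-|J|$. Let $P'$ be the orthogonal projection onto $V'$.

The $n-|J|$ sets $P'E(\Omega_i)$, $i\notin J$, satisfy the hypothesis of Lemma 3.4 in $V'$. Otherwise a convex combination of vectors $p_i\in E(\Omega_i)$, $i\notin J$, would lie in the span of the $q_j$. Since both signs of each $q_j$ are available, this would contradict Lemma 3.1.

We obtain $i\notin J$ and a unit vector $v\in V'$ such that $\langle p,v\rangle=\langle P'p,v\rangle\ne0$ for all $p\in E(\Omega_i)$. By Lemmas 3.2 and 3.3, the index $i$ can be added to $J$. Induction completes the proof. □

## 4. Transversality, strong regularity and strong tangential transversality

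**Theorem 4.1.** (Rigidity) *Let $V$ be a subspace of finite dimension $n\ge1$ of the Banach space $X$. Let $\Omega_1,\dots,\Omega_n$ be closed sets, each having $0$ as a boundary point. The following are equivalent:*

(a) *$V,\Omega_1,\dots,\Omega_n$ are transversal at $0$, and each $\Omega_i$ is unbranched at $0$;*

(b) *the family $V,\Omega_1,\dots,\Omega_n$ is strongly regular at $0$;*

(c) *each $\Omega_i$ is a Lipschitz hypersurface at $0$, and $V,\Omega_1^{\sigma_1},\dots,\Omega_n^{\sigma_n}$ are strongly tangentially transversal at $0$ for every choice of signs $\sigma_i$;*

(d) *each $\Omega_i$ is a Lipschitz hypersurface at $0$, with a height function $h_i$, and $x_1^*|_V,\dots,x_n^*|_V$ are linearly independent for every choice of $x_i^*\in\partial_Ch_i(0)$.*

*In this case (d) holds for every choice of height functions for the sets $\Omega_i$. Moreover, let $Y$ be a closed complement of $V$. Then there is a bi-Lipschitz map between neighbourhoods of the origin in $X$ and in $\mathbb R^n\times Y$ which locally carries $\Omega_i$ onto $\{(\xi,y):\xi_i=0\}$ and $V$ onto $\mathbb R^n\times\{0\}$.*

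When $X=V=\mathbb R^n$, the subspace can be omitted from all the families. The theorem then concerns $n$ closed subsets of $\mathbb R^n$.

**Proof.** (a) ⇒ (d). By Proposition 3.5, the sets $\Omega_i$ have height functions $h_i$ with directions in $V$. By (6) and Lemma 3.1,
$$\det(q_1,\dots,q_n)\ne0\qquad\text{for all }q_i\in B(h_i).\tag{7}$$
We show that the sign of this determinant is constant.

Fix $i$ and vectors $q_j\in B(h_j)$ for $j\ne i$. Let $v\in V$ be a unit vector orthogonal to these vectors. By (6) and Lemma 3.1, no element of $E(\Omega_i)$ lies in their span, which is $v^\perp$. Lemmas 3.2 and 3.3 show that $\Omega_i$ is also a Lipschitz hypersurface with direction $v$.

The sides of $\Omega_i$ do not depend on the height function. So there is a sign $\sigma$ such that
$$\sigma h_i(\omega+tv)>0\qquad\text{for all }\omega\in\Omega_i\text{ near }0\text{ and all small }t>0 .$$
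Every partial gradient of $h_i$ near $0$ is attained at a point of $\Omega_i$ near $0$. Hence $\sigma\langle q,v\rangle\ge0$ for all $q\in B(h_i)$. The determinant in (7) is a fixed multiple of $\langle q_i,v\rangle$, so its sign does not change when only $q_i$ is changed.

Changing the arguments one at a time, we see that the sign is constant on $B(h_1)\times\dots\times B(h_n)$. By multilinearity, the determinant has the same strict sign on the product of the convex hulls. Now (5) gives (d).

(d) ⇒ (c). Fix the signs. By (d), the convex hull of the union of the sets $\sigma_i\partial_Ch_i(0)|_V$ is a compact set not containing $0$. So there is $w\in V$ with $\sigma_ix^*(w)\ge2$ for all $i$ and all $x^*\in\partial_Ch_i(0)$. By the definition of the Clarke derivative,
$$\sigma_i\big(h_i(x+tw)-h_i(x)\big)\ge t\qquad\text{for small }x\text{ and small }t\geq0 .$$

Let $1/\rho$ be a common Lipschitz constant of the functions $h_i$, and put $D:=co(\{0\}\cup(w+\rho\bar{\mathbf B}))$. Then $\omega+tD\subset\Omega_i^{\sigma_i}$ for all small $\omega\in\Omega_i^{\sigma_i}$ and all small $t\geq0$. Thus $D$ is a uniform tangent set to every chosen side. The set $D_0:=V\cap\|w\|\bar{\mathbf B}$ is a uniform tangent set to $V$.

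If $\|a_i\|\le\rho/2$ for $i=0,\dots,n$, then $w-a_0$ belongs to $D_0-a_0$ and to each $D-a_i$. Theorem 2.4(b) yields (c).

(c) ⇒ (d). Let $h_i$ be arbitrary height functions for the sets $\Omega_i$, with directions $v_i\in X$, and label the sides accordingly. Fix the signs. Transversality of the uniform tangent sets gives $\varepsilon>0$ and $w\in V$ such that
$$z_i:=w-\varepsilon\sigma_iv_i\in\hat T_{\Omega_i^{\sigma_i}}(0),\qquad i=1,\dots,n .$$
Let $x\to0$ and $t\downarrow0$, and put $\omega:=x-h_i(x)v_i\in\Omega_i$. Then
$$\sigma_i\big(h_i(x+tz_i)-h_i(x)\big)=\sigma_ih_i(\omega+tz_i)\ge-\operatorname{Lip}(h_i)\,d(\omega+tz_i,\Omega_i^{\sigma_i})=o(t).$$
Hence $\sigma_ix_i^*(z_i)\ge0$ for every $x_i^*\in\partial_Ch_i(0)$. As $x_i^*(v_i)=1$, we get $\sigma_ix_i^*(w)\ge\varepsilon$.

If $\sum\lambda_ix_i^*|_V=0$, choose the signs so that $\sigma_i\lambda_i\ge0$ and evaluate at the corresponding $w$. This gives $\sum|\lambda_i|=0$. So (d) holds for every choice of height functions.

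(d) ⇒ (b). For $w\in V$ put $H_a(w):=(h_i(a_i+w))_{i=1}^n$. Apply Lebourg's mean value theorem to each component, and use the weak* upper semicontinuity of $\partial_Ch_i$. For small $a,w,w'$ we obtain $H_a(w)-H_a(w')=M(w-w')$, where the $i$-th row of $M$ is close to $\partial_Ch_i(0)|_V$. By (d) and compactness, there are $c,r>0$ such that
$$|H_a(w)-H_a(w')|\ge c|w-w'|\qquad\text{for }|w|,|w'|,\|a_i\|\le r .\tag{8}$$

By invariance of domain and (8), the image of the ball $\{|w|<r\}$ contains the open ball of radius $cr$ about $H_a(0)$. So for small $a$ and $\xi$, the equation $H_a(w)=\xi$ has exactly one solution in this ball. By (8), the solution is a Lipschitz function of $(a,\xi)$.

Taking $\xi=0$ proves (b). Taking all $a_i$ equal to $y\in Y$ shows that
$$w+y\mapsto\big((h_i(w+y))_{i=1}^n,\ y\big)$$
is the required bi-Lipschitz chart.

(b) ⇒ (a). Transversality is part of (b). Fix $i$ and put $\Gamma:=V\cap\bigcap_{j\ne i}\Omega_j$. There is $\delta>0$ with the following uniqueness property:
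$$\text{for }\|a\|\le3\delta,\text{ at most one point }x\in\Gamma\cap\delta\bar{\mathbf B}\text{ satisfies }a+x\in\Omega_i .\tag{9}$$

For small $a$ such a point $s(a)$ exists and depends continuously on $a$, with $s(0)=0$. Since $0$ is a boundary point of $\Omega_i$, there are arbitrarily small $a\notin\Omega_i$, and for them $s(a)\ne0$. Thus $\Gamma\cap\delta\bar{\mathbf B}$ contains a path with distinct endpoints. It therefore contains an arc, parametrized by a continuous injective map $\gamma$ on $[-1,1]$.

Let $G=\{h=0\}\cap O$ be a sheet contained in $\Omega_i\cap\delta\bar{\mathbf B}$, where $O$ is open and $h$ has direction $v$. Fix $\omega\in G$, and put
$$\psi_x(t):=h\big(x+\gamma(t)-\gamma(0)\big),\qquad |t|\le\tau .$$
If $\tau$ is small, then $\psi_\omega$ is injective. Indeed, suppose that $\psi_\omega(t)=\psi_\omega(t')=\kappa$, and let $a:=\omega-\gamma(0)-\kappa v$. Then $\|a\|\le3\delta$, and both $a+\gamma(t)$ and $a+\gamma(t')$ lie in $G$. By (9), $t=t'$.

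As $\psi_\omega(0)=0$, the numbers $\psi_\omega(\pm\tau)$ have opposite signs. For $x\in\Omega_i$ close to $\omega$, the function $\psi_x$ therefore has a zero $t$, and $x-\gamma(0)+\gamma(t)\in G\subset\Omega_i$. Applying (9) with $a=x-\gamma(0)$ gives $t=0$, that is, $x\in G$. Hence $G$ is relatively open in $\Omega_i$. □

We can now reverse Theorem 2.4(a), with the same sets in the hypothesis and in the conclusion.

**Theorem 4.2.** (Converse theorem) *Let $\dim V=n$. For $i=1,\dots,n$, let $A_i^+$ and $A_i^-$ be closed sets, both having $0$ as a boundary point, whose union is a neighbourhood of $0$. Assume that the interfaces $\Omega_i:=A_i^+\cap A_i^-$ are unbranched at $0$. Then the $2^n$ families*
$$V,\ A_1^{\sigma_1},\dots,A_n^{\sigma_n}$$
*are all transversal at $0$ if and only if they are all strongly tangentially transversal at $0$.*

**Proof.** One implication is Theorem 2.4(a). Suppose that all the families satisfy (1), with a common constant $K$. We prove (1) for the interfaces.

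A segment near $0$ which joins $A_i^+$ to $A_i^-$ meets $\Omega_i$. Hence
$$d(x,\Omega_i)=d(x,A_i^\sigma)\qquad\text{for all small }x\notin A_i^\sigma .\tag{10}$$
Given small $a_1,\dots,a_n$, put $R(w):=\max_id(a_i+w,\Omega_i)$. Let $\bar w$ minimize $R(w)+|w|/(4K)$ on $V$. Then $|\bar w|\le4KR(0)$, and it suffices to show that $\rho:=R(\bar w)$ is zero.

Suppose that $\rho>0$. Put $x_i:=a_i+\bar w$, and let $t>0$ be small. For each $i$ with $d(x_i,\Omega_i)=\rho$, choose a sign $\sigma_i$ with $x_i\notin A_i^{\sigma_i}$. Choose also $\omega_i\in\Omega_i$ with $\|x_i-\omega_i\|\le\rho+t/2$, and let $b_i\in[\omega_i,x_i]$ be at distance $t$ from $\omega_i$. For the other indices take $b_i=0$ and any sign.

By (1), there is $w\in V$ with $|w|\le Kt$ and $b_i+w\in A_i^{\sigma_i}$ for all $i$. For the indices of the first kind, (10) gives
$$d(x_i+w,\Omega_i)\le\|x_i-b_i\|\le\rho-t/2 .$$
For the other indices the bound $\rho-t/2$ holds because $t$ is small. Passing from $\bar w$ to $\bar w+w$ thus decreases the minimized function by at least $t/4$, a contradiction.

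So the interfaces satisfy condition (a) of Theorem 4.1, and hence also (c). Near $0$, each of the two connected parts of the complement of $\Omega_i$ lies in exactly one of the sets $A_i^\pm$. They cannot both lie in the same one, since $0$ is a boundary point of each. Hence $A_i^\pm$ coincide near $0$ with the sides of $\Omega_i$. □

Under the transversality assumptions of Theorem 4.2, the normal intersection property for Clarke normal cones ([17], Proposition 5.4) therefore holds for every choice of sides.

**Remark 4.3.** The following examples show the role of the hypotheses. In each of them $V=X$, and transversality follows from Theorem 2.4(c).

(a) *Branching must be excluded.* The planar sets $\{|y|=|x|\}$ and $\{x=0\}$ are transversal, but their small translates can meet in two points.

(b) *The equality $\dim V=n$ cannot be relaxed to $\dim V=n+1$.* Consider $\{z=|x|-|y|\}$ and $\{z=0\}$ in $\mathbb R^3$. From every point, $|x|-|y|$ can be both increased and decreased at unit rate. So every limiting normal $p$ to the first surface, or to one of its sides, satisfies $|p_3|\le|(p_1,p_2)|$. Thus the surfaces are transversal, and so are all four pairs of sides.

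However, the sides $\{z\ge|x|-|y|\}$ and $\{z\le0\}$ have the Clarke tangent cones $\{z\ge|x|+|y|\}$ and $\{z\le0\}$. These cones are separated, so the two sides are not strongly tangentially transversal. Also, the intersection of the surfaces is not a manifold.

(c) *The passage to sides is necessary.* The sets $\{y=|x|\}$ and $\{x=0\}$ satisfy the conditions of Theorem 4.1. They are not themselves strongly tangentially transversal, since the first has Clarke tangent cone $\{0\}$.

(d) *One choice of sides is not enough in Theorem 4.2.* The sets $\{y\ge-|x|\}$ and $\{y\le0\}$ are transversal, but their Clarke tangent cones are separated. □

We next determine in which codimensions transversality forces uniqueness. Manifolds are understood to be without boundary.

**Theorem 4.4.** *Let $m\ge2$, and let $k_1,\dots,k_m$ be positive integers with sum $d$. The following are equivalent:*

(a) *whenever closed topological submanifolds of $\mathbb R^d$ of codimensions $k_1,\dots,k_m$ are transversal at $0$, their family is strongly regular at $0$;*

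(b) *$k_i\in\{1,d-1\}$ for every $i$.*

*If (b) fails, there is a counterexample consisting of one semialgebraic Lipschitz graph and $m-1$ linear subspaces.*

**Proof.** Suppose that $2\le k_1\le d-2$. Use coordinates
$$(z,u,w,w')\in\mathbb C\times\mathbb R^{d-k_1-2}\times\mathbb C\times\mathbb R^{k_1-2},$$
and let $\phi(re^{\mathrm i\vartheta}):=re^{2\mathrm i\vartheta}$ be the usual winding map. Put $M_1:=\{w=\phi(z),\ w'=0\}$. Divide the $d-k_1$ real coordinates of $(u,w)$ into groups of sizes $k_2,\dots,k_m$. Let $M_j$ be the subspace on which the corresponding group vanishes.

Translating $M_2,\dots,M_m$ prescribes $(u,w)$, and the intersection is then $\phi^{-1}(w)\times\{(u,w,0)\}$. The map $\phi^{-1}$ is Lipschitz in the Hausdorff distance. For $w\ne0$ it has two values, both of modulus $|w|$. The family is therefore transversal and not strongly regular.

Now assume (b). If all $k_i$ equal $1$, use Theorem 4.1 and Remark 2.7. Otherwise the family consists of a curve $\Gamma$ and a hypersurface $\Sigma$. Assume that they are transversal at $0$.

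As $0$ is a boundary point of $\Sigma$, there is a unit vector $p\in N^L_\Sigma(0)$. By Theorem 2.4(c), $\Gamma$ is transversal to the half-space $\{\langle p,\cdot\rangle\le0\}$. So there is $K$ such that, for $x\in\Gamma$ near $0$ and small $t>0$, some $x'\in\Gamma$ satisfies
$$|x'-x|\le Kt,\qquad\langle p,x'\rangle\le\langle p,x\rangle-t.\tag{11}$$
In particular, $\langle p,\cdot\rangle$ has no local minimum on $\Gamma$ near $0$. On any small compact subarc it is thus strictly monotone on either side of a maximum point.

Consequently there are relatively open subarcs, arbitrarily close to $0$, which have continuous parametrizations $\beta$ with $\langle p,\beta(\tau)\rangle=\tau$. By (11), for every $\tau$ there are $\tau'<\tau$ arbitrarily close to $\tau$ with $|\beta(\tau')-\beta(\tau)|\le K(\tau-\tau')$. Given $\tau_0<\tau_1$, the least $\tau\in[\tau_0,\tau_1]$ satisfying $|\beta(\tau)-\beta(\tau_1)|\le K(\tau_1-\tau)$ must therefore be $\tau_0$. So $\beta$ is $K$-Lipschitz.

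At a point of differentiability of $\beta$, all vectors orthogonal to $\beta'(\tau)$ are Fréchet normals to $\Gamma$. Passing to a limit, we find a unit vector $v$ with $v^\perp\subset N^L_\Gamma(0)$. By Theorem 2.4(c), $\mathbb Rv$ and $\Sigma$ are transversal. By Lemma 3.3, $\Sigma=\{h=0\}$ near $0$ for a height function $h$ with direction $v$.

For small $x$, $a$ and $c$, the equation $h(x+a)=c$ means that $x\in\Sigma-(a-cv)$. By transversality, the function $x\mapsto h(x+a)$ is therefore open on a fixed open subarc of $\Gamma$ containing $0$, for all small $a$. A continuous open real function on an interval is injective. Hence $\Sigma-a$ meets this subarc at most once, and (a) follows. □

## 5. Equations and variational inequalities

The winding map shows that the Aubin property of $f^{-1}$ does not make a Lipschitz map $f$ locally injective. Independent shifts of the components change this, even for maps that are only continuous. For $f:\mathbb R^n\to\mathbb R^n$ and $a=(a_1,\dots,a_n)\in(\mathbb R^n)^n$, put
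$$f^a(x):=\big(f_1(x+a_1),\dots,f_n(x+a_n)\big).$$

**Proposition 5.1.** (Continuous equations) *Let $f$ be continuous with $f(0)=0$. If the map $(a,c)\mapsto\{x:f^a(x)=c\}$ has the Aubin property, then it has a Lipschitz single-valued localization. In particular, $f$ is a homeomorphism near $0$ with Lipschitz inverse.*

**Proof.** Apply Theorem 4.1 in $X=\mathbb R^n\times\mathbb R$, with $V=\mathbb R^n\times\{0\}$ and $\Omega_i=\operatorname{gph}f_i$. The point $(x,0)+(a_i,c_i)$ lies in $\Omega_i$ exactly when $f_i(x+a_i)=c_i$. □

When the nonsmooth part is separable, ordinary perturbations of the right-hand side suffice.

**Proposition 5.2.** (Separable generalized equations) *Let $f:\mathbb R^n\to\mathbb R^n$ be strictly differentiable at $0$, with $f(0)=0$. Let $T(x)=T_1(x_1)\times\dots\times T_n(x_n)$, where each $\operatorname{gph}T_i\subset\mathbb R^2$ is closed, contains the origin, and is a topological curve near the origin. If $(f+T)^{-1}$ has the Aubin property, then it has a Lipschitz single-valued localization.*

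**Proof.** Both properties are unchanged when $f$ is replaced by its strict derivative $A$ at $0$ (see [10], Chapter 3). In $X=\mathbb R^n\times\mathbb R^n$ put
$$V:=\{(x,-Ax):x\in\mathbb R^n\},\qquad\Omega_i:=\{(x,y):y_i\in T_i(x_i)\}.$$
Each $\Omega_i$ is a topological hypersurface near $0$. Only two coordinates of a translation of $\Omega_i$ matter, and we call them $b_i$ and $c_i$. The point $(x,-Ax)$ belongs to all the translated sets if and only if
$$x+b\in(A+T)^{-1}(c+Ab).$$
Hence $V,\Omega_1,\dots,\Omega_n$ are transversal at $0$. Theorem 4.1 gives strong regularity of this family, and it remains to take $b=0$. □

For boxes, that is, when each $T_i$ is the normal cone map of an interval, this is contained in [9]. Proposition 5.2 requires neither polyhedrality nor monotonicity of the $T_i$.

Finally we treat arbitrary polyhedra and Lipschitz data. Here $N_Q$ denotes the normal cone map of a convex set $Q$. By the reduction lemma of [9], a variational inequality over a polyhedron coincides near a solution, after translations, with one over the critical cone. So we may consider a polyhedral convex cone $Q\subset\mathbb R^n$ and assume that $f(0)=0$.

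For a nonempty face $F$ of $Q$, let $P_F$ be the orthogonal projection onto $\operatorname{span}F$. For an $n\times n$ matrix $A$, put
$$\Delta_F(A):=\det(AP_F+I-P_F).$$

**Theorem 5.3.** (Robinson [18], Dontchev and Rockafellar [9]) *For a matrix $A$, the following are equivalent: $(A+N_Q)^{-1}$ has the Aubin property; it is single-valued and Lipschitz on $\mathbb R^n$; the numbers $\Delta_F(A)$ are nonzero and have the same sign.*

**Theorem 5.4.** (Variational inequalities with Lipschitz data) *Let $Q$ be a polyhedral convex cone, and let $f:\mathbb R^n\to\mathbb R^n$ be Lipschitz with $f(0)=0$. Let $\mathcal A$ be the set of matrices whose $i$-th row belongs to $\partial_Cf_i(0)$ for every $i$, and put*
$$\mathcal S(a,c):=\{x:\ c\in f^a(x)+N_Q(x)\}.$$
*The following are equivalent:*

(a) *$\mathcal S$ has the Aubin property;*

(b) *the numbers $\Delta_F(A)$, for all nonempty faces $F$ and all $A\in\mathcal A$, are nonzero and have the same sign;*

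(c) *$\mathcal S$ has a Lipschitz single-valued localization.*

**Proof.** In $\mathbb R^n\times\mathbb R^n$ consider the sets
$$\Omega_0:=\operatorname{gph}N_Q,\qquad\Omega_i:=\{h_i=0\},\quad h_i(x,y):=y_i+f_i(x).$$
The $h_i$ are height functions. The intersections of $\Omega_0$ with translates of $\Omega_1,\dots,\Omega_n$ have the form $\{(x,c-f^a(x)):x\in\mathcal S(a,c)\}$. Since $f$ is Lipschitz, (a) is equivalent to transversality of $\Omega_0,\dots,\Omega_n$ at $0$.

In the same way, let $A$ be a matrix with rows $A_i$. Then $(A+N_Q)^{-1}$ has the Aubin property if and only if $\Omega_0$ and the hyperplanes $(A_i,e_i)^\perp$ are transversal at $0$. Here $e_1,\dots,e_n$ is the standard basis.

(a) ⇒ (b). Fix a face $F$, and put $V_F:=\operatorname{span}F\times F^\perp$. This subspace has dimension $n$. If $x\in\operatorname{ri}F$ and $y\in\operatorname{ri}N_Q(x)$, then $\Omega_0$ coincides with $V_F$ near $(x,y)$. There are such points arbitrarily close to $0$, so $V_F^\perp\subset N^L_{\Omega_0}(0)$.

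By Theorem 2.4(c), the sets $V_F,\Omega_1,\dots,\Omega_n$ are transversal at $0$. Condition (d) of Theorem 4.1 now says that $\Delta_F(A)\ne0$ for all $A\in\mathcal A$. As $\mathcal A$ is convex, each $\Delta_F$ has constant sign on $\mathcal A$.

Choose $A\in\mathcal A$ whose $i$-th row is a limit of gradients of $f_i$ at points tending to $0$, for every $i$. Then $\mathbb R(A_i,e_i)\subset N^L_{\Omega_i}(0)$. By Theorem 2.4(c), $(A+N_Q)^{-1}$ has the Aubin property. Theorem 5.3 shows that the signs belonging to different faces agree.

(b) ⇒ (c). Every limiting normal to $\Omega_i$ at $0$ is a real multiple of some $(A_i,e_i)$ with $A_i\in\partial_Cf_i(0)$. So a vanishing sum of limiting normals to $\Omega_0,\dots,\Omega_n$ is also such a sum for $\Omega_0$ and the hyperplanes of some $A\in\mathcal A$. By Theorems 5.3 and 2.4(c), all its terms vanish. This proves (a).

By compactness, the sign condition in (b) holds on a neighbourhood of $\mathcal A$. Let $a$ and $c$ be small, and let $x,x'\in\mathcal S(a,c)$ be close to $0$. Lebourg's theorem, applied to each component, gives
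$$f^a(x)-f^a(x')=A(x-x')$$
with $A$ in that neighbourhood. The vector $Ax+c-f^a(x)$ then belongs to both $(A+N_Q)(x)$ and $(A+N_Q)(x')$. By Theorem 5.3, $x=x'$.

The implication (c) ⇒ (a) is immediate. □

The sufficiency of (b) is in the line of [7] and [12]. The new assertion is that (b) is forced by the Aubin property under independent shifts. For $Q=\mathbb R^n$, it says that the componentwise form of Clarke's nonsingularity condition is necessary as well as sufficient for this property.

## References

[1] J. L. Arocha, I. Bárány, J. Bracho, R. Fabila, L. Montejano: *Very colorful theorems*, Discrete Comput. Geom. 42 (2009) 142–154.

[2] I. Bárány: *A generalization of Carathéodory's theorem*, Discrete Math. 40 (1982) 141–152.

[3] I. Bárány, R. Karasev: *Notes about the Carathéodory number*, Discrete Comput. Geom. 48 (2012) 783–792.

[4] M. Bivas, M. Krastanov, N. Ribarska: *On strong tangential transversality*, J. Math. Analysis Appl. 490/1 (2020), art. no. 124235.

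[5] H. T. Bui, N. D. Cuong, A. Y. Kruger: *Geometric and metric characterizations of transversality properties*, Vietnam J. Math. 48/2 (2020) 277–297.

[6] L. Chen, R. Chen, D. Sun, L. Zhang: *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv preprint (2024).

[7] F. H. Clarke: *On the inverse function theorem*, Pacific J. Math. 64 (1976) 97–102.

[8] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[9] A. L. Dontchev, R. T. Rockafellar: *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim. 6 (1996) 1087–1105.

[10] A. L. Dontchev, R. T. Rockafellar: *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York (2014).

[11] M. Ghomi, R. Howard: *Tangent cones and regularity of real hypersurfaces*, J. Reine Angew. Math. 697 (2014) 221–247.

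[12] A. F. Izmailov: *Strongly regular nonsmooth generalized equations*, Math. Program. 147 (2014) 581–590.

[13] D. Klatte, B. Kummer: *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht (2002).

[14] M. I. Krastanov, N. K. Ribarska: *Nonseparation of sets and optimality conditions*, SIAM J. Control Optimization 55/3 (2017) 1598–1618.

[15] A. Y. Kruger: *Stationarity and regularity of set systems*, Pacific J. Optim. 1 (2005) 101–126.

[16] N. Ribarska, M. Tasheva: *Transversality versus strong tangential transversality*, J. Math. Analysis Appl. 524/2 (2023), art. no. 127215.

[17] N. Ribarska, M. Tasheva: *Transversality and strong tangential transversality of a finite number of sets*, J. Convex Analysis 32/3 (2025) 767–788.

[18] S. M. Robinson: *Normal maps induced by linear transformations*, Math. Oper. Res. 17 (1992) 691–714.

[19] J. Rohn: *Systems of linear interval equations*, Linear Algebra Appl. 126 (1989) 39–78.
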